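\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\SK}{\mathcal{S}_{\rm KKT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rge}{rge}

\title{Calmness and strong calmness of perturbed KKT systems for conic programming with critical multipliers and nonisolated solutions}
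\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Pan obtained strong calmness of the KKT solution mapping of a $C^2$-cone reducible program from noncriticality of the multiplier, a relative interior condition on the multiplier set, and two further hypotheses. We keep only the relative interior condition and characterize Lipschitz error bounds at every multiplier. The multiplier may be critical and may violate strict complementarity, and the stationary points may be nonisolated. Calmness holds if and only if the KKT set, in reduced coordinates, is locally the intersection of an explicit manifold with a convex cone. If the second derivatives are Lipschitz, a H\"older estimate of any order above $1/2$ already implies calmness. For analytic data, calmness holds if and only if every solution of the linearized KKT system is tangent to the KKT set, and it holds either at no multiplier or exactly at the least critical ones. We also characterize strong calmness along an arbitrary closed set of stationary points. The theorem of Liu and Pan follows from the case of a single point.
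\end{abstract}

\section{Introduction}\label{sec1}

Let $f:\X\to\mathbb R$ and $g:\X\to\Y$ be $C^2$ mappings, where $\X$ and $\Y$ are Euclidean spaces, and let $\cK\subseteq\Y$ be closed, convex and $C^2$-cone reducible. We study the family of problems
\begin{equation}\label{prob}
 \min_{x\in\X}\{f(x)-\langle a,x\rangle:\ g(x)-b\in\cK\},\qquad (a,b)\in\X\times\Y.
\end{equation}
With $L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$, its KKT solution mapping is
\[
 \SK(a,b):=\{(x,\lambda):\ \nabla_xL(x,\lambda)=a,\ \lambda\in\cN_{\cK}(g(x)-b)\}.
\]
Put $\cS:=\SK(0,0)$ and $\cM(x):=\{\lambda:(x,\lambda)\in\cS\}$, and call $x$ stationary if $\cM(x)\ne\emptyset$. We fix $\bar w=(\bar x,\bar\lambda)\in\cS$ and write $\bar y:=g(\bar x)$. Let $\cL$ be the set of solutions $(\xi,\Delta\lambda)$ of the linearized KKT system
\begin{equation}\label{lin}
 \nabla^2_{xx}L(\bar x,\bar\lambda)\xi+\nabla g(\bar x)\Delta\lambda=0,\qquad
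 \Delta\lambda\in D\cN_{\cK}(\bar y|\bar\lambda)(g'(\bar x)\xi),
\end{equation}
where $D\cN_{\cK}$ is the graphical derivative. Let $\cE(\bar\lambda)$ be the projection of $\cL$ onto $\X$. The multiplier $\bar\lambda$ is \emph{noncritical} if $\cE(\bar\lambda)=\{0\}$, and \emph{critical} otherwise.

\begin{definition}\label{def}
(a) $\SK$ is \emph{calm} at the origin for $\bar w$ if there are $\varepsilon,\kappa>0$ such that $\dist(w,\cS)\le\kappa\|(a,b)\|$ whenever
\begin{equation}\label{near}
 \|(a,b)\|\le\varepsilon\quad\text{and}\quad w=(x,\lambda)\in\SK(a,b)\cap\B_\varepsilon(\bar w).
\end{equation}
(b) Let $\Omega\ni\bar x$ be a closed set of stationary points. $\SK$ is \emph{strongly calm along $\Omega$} at the origin for $\bar w$ if there are $\varepsilon,\kappa>0$ such that \eqref{near} implies
\[
 \|x-\hat x\|+\dist(\lambda,\cM(\hat x))\le\kappa\|(a,b)\|
 \quad\text{for every nearest point $\hat x$ to $x$ in $\Omega$}.
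\]
\end{definition}

Property (b) implies (a), and for $\Omega=\{\bar x\}$ it is the strong calmness of Liu and Pan \cite{LP}. Property (a) is equivalent to the local error bound for $\cS$ in terms of the natural KKT residual \cite[Remark 3.1]{LP}. It is the kind of stability used for Newton-type methods near nonisolated solutions \cite{F02}.

For nonlinear programming, strong calmness is equivalent to noncriticality \cite{IS}. Zhang and Zhang \cite{ZZ} treated semidefinite programming under additional hypotheses. For \eqref{prob}, Liu and Pan \cite[Theorem 4.1]{LP} derived strong calmness from noncriticality, metric subregularity of the constraints, a sign condition, and the relative interior condition
\begin{equation}\label{RI}\tag{RI}
 \cM(\bar x)\cap{\rm ri}\,\cN_{\cK}(\bar y)\ne\emptyset.
\end{equation}
This condition does not require $\bar\lambda$ itself to be strictly complementary. Mordukhovich and Sarabi \cite[Section 5]{MS} proved that noncriticality and strong calmness are equivalent under multiplier calmness and a closedness condition, and in particular under \eqref{RI}. Zheng and Ding \cite{ZD} recently verified these two conditions for semidefinite programs that satisfy a joint error bound. In all these results, the KKT points near $\bar w$ have primal part $\bar x$. They therefore give no error bound when the primal solution moves along $\cS$, as in problems with a continuous symmetry. Error bounds that allow nonunique solutions are available for convex conic programs under strict complementarity; see, for example, \cite{DLY,J}.

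Our contribution is to remove noncriticality and primal isolatedness for nonconvex problems, and to replace them by conditions that are necessary and sufficient. Theorem \ref{main} characterizes calmness under a condition weaker than \eqref{RI}, with no constraint qualification. It also gives a gap for H\"older exponents and, for analytic data, a tangent cone test at the single point $\bar w$. Theorem \ref{zeroone} describes the set of multipliers at which calmness holds. Theorem \ref{along} characterizes strong calmness along any $\Omega$ under \eqref{RI}. Its case $\Omega=\{\bar x\}$ is the known equivalence from \cite{MS}, which contains \cite[Theorem 4.1]{LP}.

We build on ideas from the theory of smooth equations. Behling and Iusem \cite{BI} showed that a Lipschitz error bound makes the solution set a manifold, and Izmailov, Kurennoy and Solodov \cite{IKS} characterized the bound by tangent cones. For equations on a closed set, the constrained error bound makes the solution set the intersection of a manifold with that set \cite{BFHRS}; see also \cite{FIJ}. The Lyapunov--Schmidt reduction and analogous exponent gaps appear in work on the \L ojasiewicz gradient inequality \cite{Fe,RB,AH}. If $\bar\lambda$ is strictly complementary, the KKT system is locally a smooth equation and this theory applies. Otherwise several complementarity branches can meet at $\bar w$, and calmness is not a priori an error bound for any one of them. Propositions \ref{ident} and \ref{rigid} address this difficulty.

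Throughout, $\B_r(z)$ is a closed ball, $\cT$ is the contingent cone, and $\Pi_N$ is the orthogonal projector onto a subspace $N$. We write $\nabla h(x)$ for the adjoint of $h'(x)$ and $A^\dagger$ for the pseudoinverse of $A$. The letter $c$ denotes a constant that may change from line to line.

\section{Preliminaries}\label{sec2}

Reducibility at $\bar y$ \cite[Definition 3.135]{BS} provides an open set $\mathcal Y\ni\bar y$, a pointed closed convex cone $D$ in a Euclidean space $\Z$, and a $C^2$ submersion $\Xi:\mathcal Y\to\Z$ with $\Xi(\bar y)=0$ and $\cK\cap\mathcal Y=\Xi^{-1}(D)$. The polar cone $C:=D^\circ$ has nonempty interior, and
\[
 \cN_{\cK}(y)=\nabla\Xi(y)\cN_D(\Xi(y))\quad(y\in\cK\cap\mathcal Y),\qquad
 \cN_D(u)=C\cap u^\perp\quad(u\in D).
\]
By \emph{the data} we mean $f,g,\Xi$. For polyhedral sets, second-order cones, semidefinite cones and their products, $\Xi$ can be chosen analytic.

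Let $\bar\mu\in C$ be the unique vector with $\bar\lambda=\nabla\Xi(\bar y)\bar\mu$, and put $\bar z:=(\bar x,\bar\mu)$. For $z=(x,\mu)$ with $g(x)\in\mathcal Y$, define
\[
 G:=\Xi\circ g,\qquad \ell(z):=f(x)+\langle\mu,G(x)\rangle,\qquad F(z):=\nabla\ell(z)=(\nabla_x\ell(z),G(x)).
\]
With $A:=G'(\bar x)$ and $H:=\nabla_{xx}^2\ell(\bar z)$, set
\[
 J:=F'(\bar z)=\begin{pmatrix}H&A^*\\A&0\end{pmatrix},\qquad N:=\ker J,\qquad d:=\dim N,\qquad P:=\X\times C.
\]
The reduced KKT set is $\Sigma:=\{(x,\mu):\nabla_x\ell(x,\mu)=0,\ \mu\in\cN_D(G(x))\}$. We write $M(x):=\{\mu:(x,\mu)\in\Sigma\}$. No nonzero vector of $D$ is orthogonal to a vector of $\inte C$, so
\begin{equation}\label{interior}
 F^{-1}(0)\cap P\subseteq\Sigma\subseteq P,\qquad \Sigma\cap\inte P=F^{-1}(0)\cap\inte P.
\end{equation}

The $C^1$ mapping $\Psi(x,\mu):=(x,\nabla\Xi(g(x))\mu)$ has the $C^1$ left inverse $(x,\lambda)\mapsto(x,\nabla\Xi(g(x))^\dagger\lambda)$. It maps $\Sigma$ onto the part of $\cS$ where $g(x)\in\mathcal Y$. Hence $\Psi'(\bar z)$ is injective and $\cT_{\cS}(\bar w)=\Psi'(\bar z)\cT_\Sigma(\bar z)$. Moreover, near $\bar z$ the distances $\dist(z,\Sigma)$ and $\dist(\Psi(z),\cS)$ agree up to constant factors. The next lemma is a form of the standard reduction argument; compare \cite[Section 5]{MS}.

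\begin{lemma}\label{transfer}
The following statements hold.
\begin{itemize}
\item[(a)] For $(a,b)$ near $0$ and $w=(x,\lambda)\in\SK(a,b)$ near $\bar w$, put $u:=\Xi(g(x)-b)$. There is $\mu\in\cN_D(u)$ such that $z=(x,\mu)$ satisfies
\[
 \|w-\Psi(z)\|+\|F(z)-(0,u)\|\le c\|(a,b)\|,
\]
and $z\to\bar z$ as $(w,a,b)\to(\bar w,0,0)$.
\item[(b)] For $z=(x,\mu)\in P$ near $\bar z$, there are $(a,b)$ and $w=(x,\lambda)\in\SK(a,b)$ with $\|w-\Psi(z)\|+\|(a,b)\|\le c\|F(z)\|$.
\item[(c)] $\cL=\Psi'(\bar z)\{(\xi,\eta):\ H\xi+A^*\eta=0,\ \eta\in\cN_{D\cap\bar\mu^\perp}(A\xi)\}$.
\end{itemize}
\end{lemma}
\begin{proof}
In (a), put $y:=g(x)-b$ and $\mu:=\nabla\Xi(y)^\dagger\lambda$. In (b), since $\Xi$ is a submersion, there is $y$ with $\Xi(y)=0$ and $\|y-g(x)\|\le c\|G(x)\|$; put $\lambda:=\nabla\Xi(y)\mu$, $b:=g(x)-y$ and $a:=\nabla_xL(x,\lambda)$. In both cases $\mu\in\cN_D(\Xi(y))$ and $\lambda=\nabla\Xi(y)\mu$. The vector $\lambda':=\nabla\Xi(g(x))\mu$ satisfies
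\[
 \|\lambda'-\lambda\|+\|G(x)-\Xi(y)\|\le c\|b\|,\qquad \nabla_x\ell(x,\mu)=a+\nabla g(x)(\lambda'-\lambda).
\]
This gives (a) and (b).

For (c), let $B:=\nabla^2\langle\bar\mu,\Xi\rangle(\bar y)$. By \cite[Proposition 3.7]{MS}, $D\cN_{\cK}(\bar y|\bar\lambda)(h)=Bh+\cN_{K_0}(h)$, where $K_0=\cT_{\cK}(\bar y)\cap\bar\lambda^\perp=\Xi'(\bar y)^{-1}(D\cap\bar\mu^\perp)$. As $\Xi'(\bar y)$ is onto, the inclusion in \eqref{lin} says that $\Delta\lambda=Bg'(\bar x)\xi+\nabla\Xi(\bar y)\eta$ for some $\eta\in\cN_{D\cap\bar\mu^\perp}(A\xi)$. This equality means $(\xi,\Delta\lambda)=\Psi'(\bar z)(\xi,\eta)$. Since $H=\nabla_{xx}^2L(\bar w)+\nabla g(\bar x)Bg'(\bar x)$, the equation in \eqref{lin} becomes $H\xi+A^*\eta=0$.
\end{proof}

Condition \eqref{RI} says that some $\hat\mu\in M(\bar x)$ lies in $\inte C$. Then $(0,\hat\mu-\bar\mu)\in N$, so \eqref{RI} implies the \emph{linearized relative interior condition}
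\begin{equation}\label{LRI}\tag{LRI}
 (\bar z+N)\cap\inte P\ne\emptyset.
\end{equation}
The converse is false, as the problem $\min\{x_1x_2:-x_2\le0\}$ shows at the origin.

For the rest of this section assume \eqref{LRI}. Fix $e\in N$ and $\rho\in(0,1]$ with $\|e\|\le1$ and $\B_{2\rho}(\bar z+e)\subseteq P$. Under \eqref{RI} we take $e=(0,\hat\eta)$, so that $A^*\hat\eta=0$. The identity $z+s(e+q)=(1-s)z+s(z+e+q)$ and the convexity of $P$ give
\begin{equation}\label{ball}
 \B_{\rho s}(z+se)\subseteq P\qquad\text{for all }z\in P\cap\B_\rho(\bar z),\ s\in[0,1].
\end{equation}

\begin{lemma}\label{linlemma}
Assume \eqref{LRI}. If $Jh=(0,u)$ with $u\in D\cap\bar\mu^\perp$, then $u=0$. Moreover, $\cL=\Psi'(\bar z)(N\cap\cT_P(\bar z))$ is a convex cone of dimension $d$. Under \eqref{RI}, $\cE(\bar\lambda)$ is the projection of $N$ onto $\X$, and
\begin{equation}\label{dim}
 d=\dim\cE(\bar\lambda)+\dim\ker A^*.
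\end{equation}
\end{lemma}
\begin{proof}
Write $e=(\hat\xi,\hat\eta)$. Since $J$ is self-adjoint, $\langle u,\bar\mu+\hat\eta\rangle=\langle Jh,e\rangle=0$. As $\bar\mu+\hat\eta\in\inte C$, we get $u=0$. Thus $A\xi=0$ in Lemma \ref{transfer}(c), and the condition on $\eta$ there becomes $\eta\in(D\cap\bar\mu^\perp)^\circ=\cT_C(\bar\mu)$. The dimension of $\cL$ is $d$ because $e\in N\cap\inte\cT_P(\bar z)$. For the same reason, every $h\in N$ satisfies $h+te\in\cT_P(\bar z)$ for large $t$. Under \eqref{RI}, $h$ and $h+te$ have the same projection onto $\X$. The kernel of this projection on $N$ is $\{0\}\times\ker A^*$, which gives \eqref{dim}.
\end{proof}

We now perform the Lyapunov--Schmidt reduction. The mapping $\Phi(z):=\Pi_N(z-\bar z)+\Pi_{N^\perp}F(z)$ has the invertible derivative $\Pi_N+J$ at $\bar z$. Let $\zeta$ be the restriction of its local inverse to $N$. Then $\zeta$ parametrizes the $d$-dimensional $C^1$ manifold
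\[
 \cZ:=\{z\text{ near }\bar z:\ \Pi_{N^\perp}F(z)=0\},
\]
its inverse is $z\mapsto\Pi_N(z-\bar z)$, and $\zeta'(0)v=v$. Every zero of $F$ near $\bar z$ lies in $\cZ$. Put
\[
 \varphi:=F\circ\zeta,\qquad V:=\zeta^{-1}(P),\qquad\sigma:=\rho/4.
\]
Then $\varphi(0)=0$ and $\varphi'(0)=0$. The mappings $\zeta$ and $\varphi$ are $C^{1,\alpha}$ if the data are $C^{2,\alpha}$, and analytic if the data are analytic. Balls in the parameter $v$ are always taken in $N$.

\begin{lemma}\label{geom}
Assume \eqref{LRI}.
\begin{itemize}
\item[(a)] There is $r\in(0,1]$ such that $\B_{2\sigma s}(\zeta(v'))\subseteq P$ whenever $v\in V\cap\B_r(0)$, $0<s\le r$ and $v'\in\B_{\sigma s}(v+se)$.
\item[(b)] $\dist(z,\cZ\cap P)\le c\|F(z)\|$ for all $z\in P$ near $\bar z$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $r$ so that $\|\zeta'(\cdot)-\zeta'(0)\|\le\rho/8$ and $\|\zeta(\cdot)-\bar z\|\le\rho$ on $\B_{3r}(0)$.

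{\bf(a)} Since $\|v'-v\|\le2s$, we have $\|\zeta(v')-\zeta(v)-se\|\le\sigma s+\rho s/4=2\sigma s$. Apply \eqref{ball} at $\zeta(v)$.

{\bf(b)} Put $v:=\Pi_N(z-\bar z)$ and $\delta:=\|z-\zeta(v)\|$. Since $\Phi^{-1}$ is locally Lipschitz, $\delta\le c\|F(z)\|$. For $s:=2\delta/\rho$ we have $\|\zeta(v+se)-z-se\|\le\delta+\rho s/8\le\rho s$. By \eqref{ball}, $\zeta(v+se)\in\cZ\cap P$, and this point is within $2s$ of $z$.
\end{proof}

\section{Equivalent characterizations of calmness}\label{sec3}

We first show that if the branch $G=0$ has as many solutions as its linearization allows, then it controls all the other complementarity branches.

\begin{proposition}\label{ident}
Assume \eqref{LRI}, and suppose that $F$ vanishes on $\cZ\cap P$ near $\bar z$. Then, for all $z=(x,\mu)$ near $\bar z$ and all $u\in D$ with $\mu\in\cN_D(u)$,
\begin{equation}\label{identest}
 \|u\|+\dist(z,\cZ\cap P)\le c\|F(z)-(0,u)\|.
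\end{equation}
\end{proposition}
\begin{proof}
By Lemma \ref{geom}(b), it suffices to bound $\|u\|$. If that bound fails, there are $z^k=(x^k,\mu^k)\to\bar z$ and $u^k\in D$ such that
\[
 \mu^k\in\cN_D(u^k),\qquad t_k:=\|u^k\|>0,\qquad F(z^k)=(0,u^k)+o(t_k).
\]
Here $t_k\to0$ because $F(z^k)\to0$. Lemma \ref{geom}(b) and the hypothesis give points $\tilde z^k$ with $F(\tilde z^k)=0$ and $\|z^k-\tilde z^k\|=O(t_k)$. Along a subsequence, $(z^k-\tilde z^k)/t_k\to h$ and $u^k/t_k\to u$, where $\|u\|=1$ and $u\in D\cap\bar\mu^\perp$. Since $F$ is $C^1$,
\[
 Jh=\lim_{k\to\infty}\frac{F(z^k)-F(\tilde z^k)}{t_k}=(0,u).
\]
This contradicts Lemma \ref{linlemma}.
\end{proof}

For the converse we must allow for the possibility that the KKT point nearest to $\zeta(v)$ lies on another branch and is not a zero of $F$. We therefore approach $v$ through a sequence of balls whose images lie well inside $P$.

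\begin{proposition}\label{rigid}
Assume \eqref{LRI}. Let $\alpha\in[0,1]$ and $\Gamma:=6+18/\sigma$. Suppose there are a ball $U\subseteq N$ about $0$ and constants $\Lambda,\theta>0$ with $4(\Gamma+1)\theta\Lambda<(\sigma/4)^2$ such that
\begin{align}
 \|\varphi'(v)-\varphi'(v')\|&\le\Lambda\|v-v'\|^\alpha&&\text{for distinct }v,v'\in U,\label{holder}\\
 \dist(\zeta(v),\Sigma)^{1+\alpha}&\le\theta\|\varphi(v)\|&&\text{for }v\in V\cap U.\label{weakeb}
\end{align}
Then $\varphi$ vanishes on $V$ near $0$.
\end{proposition}
\begin{proof}
Fix a sufficiently small $v\in V\setminus\{0\}$. In particular, $s_0:=\|v\|\le r$ and $\B_{3s_0}(0)\subseteq U$. Put
\[
 \beta:=\|\varphi'(v)\|,\qquad\tau(v'):=\varphi(v)+\varphi'(v)(v'-v),\qquad m(s):=\|\varphi(v)\|+2s\beta.
\]
For $0<s\le s_0$, \eqref{holder} gives
\begin{equation}\label{taylor}
 \|\tau\|\le m(s)\quad\text{and}\quad\|\varphi-\tau\|\le4\Lambda s^{1+\alpha}\qquad\text{on }\B_{2s}(v).
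\end{equation}
We claim that for these $s$,
\begin{equation}\label{improve}
 m(s)\le4\Gamma\Lambda s^{1+\alpha}\quad\Longrightarrow\quad m(s)\le\Gamma\Lambda s^{1+\alpha}.
\end{equation}

\noindent{\bf Step 1: zeros of $\varphi$ near the ball $\B_{\sigma s}(v+se)$.}
Assume the left side of \eqref{improve}, and let $v'$ belong to this ball. Lemma \ref{geom}(a) gives $v'\in V$. By \eqref{weakeb} and \eqref{taylor},
\[
 \dist(\zeta(v'),\Sigma)^{1+\alpha}\le4(\Gamma+1)\theta\Lambda s^{1+\alpha}<(\sigma s/4)^{1+\alpha}.
\]
So some $z''\in\Sigma$ is within $\sigma s/4$ of $\zeta(v')$. By Lemma \ref{geom}(a), $z''\in\inte P$, and hence $F(z'')=0$ by \eqref{interior}. Therefore $z''=\zeta(v'')$, where $\varphi(v'')=0$ and $\|v''-v'\|=\|\Pi_N(z''-\zeta(v'))\|\le\sigma s/4$. As $v''\in\B_{2s}(v)$, \eqref{taylor} gives $\|\tau(v'')\|\le4\Lambda s^{1+\alpha}$. Consequently
\begin{equation}\label{taubound}
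 \|\tau(v')\|\le4\Lambda s^{1+\alpha}+\sigma s\beta/4\qquad\text{for all }v'\in\B_{\sigma s}(v+se).
\end{equation}

\noindent{\bf Step 2: proof of \eqref{improve}.}
Take a unit vector $q\in N$ with $\|\varphi'(v)q\|=\beta$. The values of $\tau$ at $v+se\pm\sigma sq$ differ by a vector of norm $2\sigma s\beta$. Thus \eqref{taubound} gives $\sigma s\beta\le4\Lambda s^{1+\alpha}+\sigma s\beta/4$, and so $\sigma s\beta\le6\Lambda s^{1+\alpha}$. Using \eqref{taubound} once more,
\[
 m(s)\le\|\tau(v+se)\|+3s\beta\le(6+18/\sigma)\Lambda s^{1+\alpha}.
\]

\noindent{\bf Step 3: iteration.}
Since $\varphi(0)=0$ and $\varphi'(0)=0$, we have $m(s_0)\le3\Lambda s_0^{1+\alpha}$. If the left side of \eqref{improve} holds at $s$, then
\[
 m(s/2)\le m(s)\le\Gamma\Lambda s^{1+\alpha}\le4\Gamma\Lambda(s/2)^{1+\alpha},
\]
so it holds at $s/2$. By induction, $\|\varphi(v)\|\le m(2^{-k}s_0)\to0$.
\end{proof}

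We can now state the main result. Note that $\Sigma\cap\inte P$ represents the strictly complementary KKT points with $G(x)=0$.

\begin{theorem}\label{main}
Assume \eqref{RI}, or only \eqref{LRI}. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\SK$ is calm at the origin for $\bar w$.
\item[(b)] $F$ vanishes on $\cZ\cap P$ near $\bar z$.
\item[(c)] $\Sigma$ coincides with $\cZ\cap P$ near $\bar z$.
\item[(d)] Within some open neighborhood of $\bar z$, the set $\Sigma\cap\inte P$ is a topological manifold of dimension $d=\dim\cL$, and its closure contains $\bar z$.
\end{itemize}
If the data are $C^{2,\alpha}$ with $\alpha\in(0,1]$, they are also equivalent to:
\begin{itemize}
\item[(e)] For each $\theta>0$ there is $\varepsilon>0$ such that \eqref{near} implies $\dist(w,\cS)^{1+\alpha}\le\theta\|(a,b)\|$.
\end{itemize}
If the data are analytic, they are also equivalent to:
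\begin{itemize}
\item[(f)] $\cL\subseteq\cT_{\cS}(\bar w)$.
\end{itemize}
For $C^2$ data, (a) implies that $\cL=\cT_{\cS}(\bar w)$ and that $G(x)=0$ for all $(x,\lambda)\in\cS$ near $\bar w$.
\end{theorem}
\begin{proof}
``(a)$\Rightarrow$(b)''. By (a) and Lemma \ref{transfer}(b), $\dist(z,\Sigma)\le c\|F(z)\|$ for $z\in P$ near $\bar z$. So \eqref{weakeb} holds with $\alpha=0$ and a fixed $\theta$. As $\varphi'$ is continuous, \eqref{holder} holds with $\alpha=0$ and an arbitrarily small $\Lambda$ once $U$ is small. Apply Proposition \ref{rigid}.

\smallskip\noindent
``(b)$\Rightarrow$(a),(c)''. By \eqref{interior}, $\cZ\cap P\subseteq\Sigma$ near $\bar z$. Calmness then follows from Lemma \ref{transfer}(a) and \eqref{identest}. For $z=(x,\mu)\in\Sigma$ near $\bar z$, take $u=G(x)$ in \eqref{identest}. The right side is zero, so $G(x)=0$. Thus $F(z)=0$ and $z\in\cZ\cap P$.

\smallskip\noindent
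``(c)$\Rightarrow$(d)''. The set $\cZ\cap\inte P$ is open in $\cZ$. By Lemma \ref{geom}(a), it contains $\zeta(se)$ for small $s>0$.

\smallskip\noindent
``(d)$\Rightarrow$(b)''. For a small open ball $U\subseteq N$ about $0$, put $V_0:=U\cap\zeta^{-1}(\inte P)$ and $E:=V_0\cap\varphi^{-1}(0)$. By \eqref{interior}, $\zeta$ maps $E$ homeomorphically onto an open subset of the manifold in (d). By invariance of domain, $E$ is open in $N$. It is also closed in $V_0$, and $0$ lies in its closure.

Fix $s\in(0,r]$ with $\B_{2s}(0)\subseteq U$. Let $Q$ be the union of the ball $\B_{\sigma s}(se)$ and the segments $\{v+te:0<t\le s\}$ with $v\in V\cap\B_{\sigma s}(0)$. Lemma \ref{geom}(a) gives $Q\subseteq V_0$. The set $Q$ is connected, because each segment ends in the ball. It meets $E$, because a segment that starts in the open set $E$ does. Hence $Q\subseteq E$. Letting $t\downarrow0$ gives $\varphi=0$ on $V\cap\B_{\sigma s}(0)$.

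\smallskip\noindent
``(a)$\Rightarrow$(e)$\Rightarrow$(b)''. The first implication is immediate. Under (e), Lemma \ref{transfer}(b) gives, for each $\theta>0$ and all $z\in P$ close enough to $\bar z$,
\[
 \dist(z,\Sigma)\le c\|F(z)\|+c\,(\theta\|F(z)\|)^{1/(1+\alpha)},
\]
with $c$ independent of $\theta$. Since $\alpha>0$, \eqref{weakeb} holds with an arbitrarily small constant once $U$ is small. Inequality \eqref{holder} holds with a fixed $\Lambda$, so Proposition \ref{rigid} applies.

\smallskip\noindent
``(c)$\Rightarrow$(f)''. Put $N_+:=N\cap\inte\cT_P(\bar z)$. This set is open in $N$ and contains $e$, so it is dense in $N\cap\cT_P(\bar z)$. If $h\in N_+$, then $\bar z+th\in\inte P$ for some $t>0$ \cite[Theorem 6.9]{RW}. By convexity,
\begin{equation}\label{inward}
 \bar z+t_kh^k\in\inte P\ \text{ for large $k$, whenever } t_k\downarrow0\text{ and }h^k\to h\in N_+.
\end{equation}
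In particular $\zeta(th)\in\cZ\cap P$ for small $t>0$, so $N_+\subseteq\cT_\Sigma(\bar z)$ by (c). Statement (c) also gives $\cT_\Sigma(\bar z)\subseteq N\cap\cT_P(\bar z)$. Hence the last two cones coincide, and Lemma \ref{linlemma} yields $\cT_{\cS}(\bar w)=\cL$. This step uses only $C^2$ data.

\smallskip\noindent
``(f)$\Rightarrow$(b)''. Suppose that the analytic mapping $\varphi$ is not identically zero near $0$. Let $\varphi_j$ be the lowest nonzero homogeneous term of its Taylor series, and let $h\in N_+$. By (f) and Lemma \ref{linlemma}, there are $t_k\downarrow0$ and $h^k\to h$ with $\bar z+t_kh^k\in\Sigma$. By \eqref{inward} and \eqref{interior}, these points are zeros of $F$ for large $k$. Thus $\varphi(t_k\Pi_Nh^k)=0$. Dividing by $t_k^j$ and passing to the limit gives $\varphi_j(h)=0$. So the polynomial $\varphi_j$ vanishes on the nonempty open set $N_+$, a contradiction. Hence $F$ vanishes on all of $\cZ$ near $\bar z$.
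\end{proof}

\begin{remark}
{\bf(a)} For a semidefinite constraint, $G(x)=0$ means that $g(x)$ has the same rank as $g(\bar x)$. So calmness forces constant rank at the nearby KKT points, even when $\bar\lambda$ is not strictly complementary. Condition \eqref{RI} alone does not force $G(x)=0$: take $f=0$, the constraints $\pm x_2-x_1^2\le0$, and $\bar w=0$.

\smallskip\noindent
{\bf(b)} By (e), for $C^{2,1}$ data an estimate $\dist(w,\cS)\le\kappa\|(a,b)\|^\gamma$ with $\gamma>1/2$ implies one with $\gamma=1$. For every $\alpha\in(0,1]$ the threshold $1/(1+\alpha)$ is sharp. The unconstrained problem with $f(x)=|x|^{2+\alpha}$ satisfies the estimate with that exponent and is not calm.

\smallskip\noindent
{\bf(c)} In (f), analyticity cannot be weakened to $C^\infty$. The unconstrained problem with $f'(x)=\exp(-1/x^2)\sin(1/x)$ satisfies (f) at $0$ but not (b).
\end{remark}

Without \eqref{LRI}, conditions (b)--(f) together do not imply calmness, even for a polynomial objective with one bound constraint.

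\begin{example}\label{exLRI}
Consider $\min\{x_1^2x_2-x_2^2/2:\ -x_2\le0\}$ at $\bar w=0$, with $\Xi$ the identity. The perturbed KKT system is
\[
 2x_1x_2=a_1,\qquad x_1^2-x_2-\lambda=a_2,\qquad 0\le\lambda\perp x_2+b\ge0.
\]
Locally $\cS=\cZ=F^{-1}(0)=\{(s,0,s^2)\}$, and $\cL=N=\mathbb R\times\{(0,0)\}$. Thus \eqref{LRI} fails, while (b), (c), (d) and (f) hold.

At a perturbed solution, $\dist(w,\cS)\le2|x_2|+|a_2|$. If $\lambda>0$, then $|x_2|=|b|$. If $\lambda=0$ and $|x_2|>2|a_2|$, then $x_1^2\ge|x_2|/2$, so $|x_2|^{3/2}\le|a_1|$. Hence $\dist(w,\cS)\le c\|(a,b)\|^{2/3}$, and (e) holds with $\alpha=1$. However, $(s,s^2,0)$ solves the system for $a=(2s^3,0)$ and $b=0$, and its distance to $\cS$ is at least $s^2$. So calmness fails.
\end{example}

Condition \eqref{RI} depends only on $\bar x$, so under it Theorem \ref{main} applies at every multiplier of $\bar x$. For analytic data, a test at one suitable multiplier decides calmness at all of them.

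\begin{theorem}\label{zeroone}
Assume \eqref{RI} and let the data be analytic. The set of $\lambda\in\cM(\bar x)$ such that $\SK$ is calm at the origin for $(\bar x,\lambda)$ is either empty or equal to the set of minimizers of $\dim\cE(\lambda)$ over $\cM(\bar x)$.
\end{theorem}
\begin{proof}
Suppose calmness holds at some multiplier, which we take as $\bar\lambda$. By the last step of the preceding proof, $F$ vanishes on $\cZ$ near $\bar z$. For $\mu\in\bar\mu+\ker A^*$ near $\bar\mu$, the point $(\bar x,\mu)$ is a zero of $F$ and lies in $\cZ$. Hence $\dim\ker F'(\bar x,\mu)\ge d$. The minors of $F'(\bar x,\mu)$ are polynomials in $\mu$, so this inequality holds on all of $\bar\mu+\ker A^*$ and on its complexification. By \eqref{dim}, $\bar\lambda$ minimizes $\dim\cE$.

Now let $\mu^1\in M(\bar x)$ correspond to another minimizer, so that $\dim\ker F'(\bar x,\mu^1)=d$. Since $F$ is affine in $\mu$, it extends holomorphically to all complex $\mu$ and all complex $x$ near $\bar x$. The points $z(t):=(\bar x,\bar\mu+t(\mu^1-\bar\mu))$, $t\in\mathbb C$, are zeros of this extension. The set
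\[
 \Delta:=\{t\in\mathbb C:\ \dim\ker F'(z(t))=d\}
\]
contains $0$ and $1$. Its complement lies in the zero set of a nonzero polynomial in $t$, so $\Delta$ is connected.

Call $t\in\Delta$ regular if the complex zero set of $F$ is a $d$-dimensional complex manifold near $z(t)$. For any $t\in\Delta$, choose a maximal family of components of $F$ with independent differentials at $z(t)$. Near $z(t)$ they define a connected $d$-dimensional complex manifold $\cZ_t$ that contains all nearby zeros of $F$. If some parameter close to $t$ is regular, then $F$ vanishes on a nonempty open subset of $\cZ_t$. By the identity theorem it vanishes on $\cZ_t$, so all parameters close to $t$ are regular. The regular parameters therefore form an open and closed subset of $\Delta$.

The complexification of $\cZ$ contains all complex zeros near $\bar z$, and $F$ vanishes on it because $\varphi\equiv0$. Thus $0$ is regular, and hence so is $1$. The complexified Lyapunov--Schmidt manifold at $z(1)$ has dimension $d$ and contains the nearby zeros, so $F$ vanishes on it near $z(1)$. This gives condition (b) of Theorem \ref{main} at $z(1)$.
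\end{proof}

\section{Strong calmness along a set of stationary points}\label{sec4}

We now characterize the estimate in Definition \ref{def}(b). Noncriticality is replaced by the requirement that $\cE(\bar\lambda)$ be tangent to $\Omega$. Smoothness of $\Omega$ is not assumed; it follows from the estimate.

Let $R:=\rge A$, so that $\Z=R\oplus\ker A^*$. Since $A^*$ is injective on $R$, so is $\nabla G(x)$ for $x$ near $\bar x$. For these $x$ and all $\mu\in\Z$, define the $C^1$ mapping
\[
 \nu(x,\mu):=\mu-(\nabla G(x)|_R)^\dagger\,\nabla_x\ell(x,\mu).
\]
It satisfies $\nu(x,\mu)-\mu\in R$ and $\|\nu(x,\mu)-\mu\|\le c_0\|\nabla_x\ell(x,\mu)\|$ for a constant $c_0>0$.

\begin{lemma}\label{correct}
If $x$ is a stationary point near $\bar x$ with $G(x)=0$ and ${\rm rank}\,G'(x)={\rm rank}\,A$, then $F(x,\nu(x,\mu))=0$ for every $\mu\in\Z$.
\end{lemma}
\begin{proof}
Stationarity gives $\nabla_x\ell(x,\mu)\in\rge\nabla G(x)$, and the rank condition gives $\rge\nabla G(x)=\nabla G(x)R$. Hence $\nabla G(x)(\nu(x,\mu)-\mu)=-\nabla_x\ell(x,\mu)$.
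\end{proof}

\begin{theorem}\label{along}
Assume \eqref{RI}, and let $\Omega\ni\bar x$ be a closed set of stationary points. Then $\SK$ is strongly calm along $\Omega$ at the origin for $\bar w$ if and only if
\begin{itemize}
\item[(i)] $\Omega$ is a $C^1$ submanifold of $\X$ near $\bar x$;
\item[(ii)] $G(x)=0$ and ${\rm rank}\,G'(x)={\rm rank}\,G'(\bar x)$ for all $x\in\Omega$ near $\bar x$;
\item[(iii)] $\cE(\bar\lambda)\subseteq\cT_\Omega(\bar x)$.
\end{itemize}
In that case equality holds in (iii).
\end{theorem}
\begin{proof}
``$\Longleftarrow$''. On $\Omega\times\ker A^*$, near $(\bar x,0)$, consider $\chi(x,\eta):=(x,\nu(x,\bar\mu+\eta))$. It is an immersion, since $(x,\mu)\mapsto(x,\Pi_{\ker A^*}(\mu-\bar\mu))$ is a left inverse. We have $\chi(\bar x,0)=\bar z$. By Lemma \ref{correct}, the values of $\chi$ are zeros of $F$, so they lie in $\cZ$. By (iii) and \eqref{dim}, the domain of $\chi$ has dimension at least $d$. Therefore $\chi$ is a local diffeomorphism onto a neighborhood of $\bar z$ in $\cZ$. By Theorem \ref{main}, $\SK$ is calm, and all KKT points near $\bar w$ have primal part in $\Omega$. Thus, under \eqref{near} with small $\varepsilon$,
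\[
 \|x-\hat x\|=\dist(x,\Omega)\le c\|(a,b)\|.
\]

Let $\mu\in C$ be given by Lemma \ref{transfer}(a). Then $\delta:=\|\nabla_x\ell(\hat x,\mu)\|\le c\|(a,b)\|$. Recall that $e=(0,\hat\eta)$ with $A^*\hat\eta=0$. Put $s:=2c_0\delta/\rho$ and $\mu':=\nu(\hat x,\mu+s\hat\eta)$. For small $\varepsilon$ we have $c_0\|\nabla G(\hat x)\hat\eta\|\le\rho/2$, so
\[
 \|\mu'-\mu-s\hat\eta\|\le c_0\delta+c_0s\|\nabla G(\hat x)\hat\eta\|\le\rho s.
\]
By \eqref{ball}, $\mu'\in C$, and then Lemma \ref{correct} gives $\mu'\in M(\hat x)$. Also $\|\mu'-\mu\|\le2s\le c\|(a,b)\|$. Applying $\Psi$ and Lemma \ref{transfer}(a), we obtain $\dist(\lambda,\cM(\hat x))\le c\|(a,b)\|$.

\medskip\noindent
``$\Longrightarrow$''. The mapping $\SK$ is calm, so Theorem \ref{main} applies. We also use the assumed estimate with $(a,b)=0$, and at the points supplied by Lemma \ref{transfer}(b). This gives $\kappa>0$ and an open set $U\ni\bar z$ such that
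\begin{gather}
 \Sigma\cap U=\cZ\cap P\cap U\subseteq F^{-1}(0)\cap(\Omega\times\Z),\label{struct}\\
 \dist(\mu,M(x))\le\kappa\|F(x,\mu)\|\qquad\text{for all }(x,\mu)\in(\Omega\times C)\cap U.\label{fibre}
\end{gather}
Fix $t>0$ so small that $z^0=(\bar x,\mu^0):=\bar z+te$ lies in $U\cap\inte P$. Note that $F(z^0)=0$.

\smallskip\noindent{\bf Step 1: condition (ii).}
By \eqref{fibre}, there are $\mu_x\in M(x)$ with $\mu_x\to\mu^0$ as $x\to\bar x$ in $\Omega$. For $x\in\Omega$ near $\bar x$ we thus have $\mu_x\in\inte C$, and so $G(x)=0$. Since $M(x)\subseteq\mu_x+\ker\nabla G(x)$, \eqref{fibre} gives, for small $\eta\in\rge G'(x)$,
\[
 \|\eta\|\le\dist(\mu_x+\eta,M(x))\le\kappa\|\nabla G(x)\eta\|.
\]
So every nonzero singular value of $G'(x)$ is at least $1/\kappa$. By continuity of singular values, the rank is constant on $\Omega$ near $\bar x$.

\smallskip\noindent{\bf Step 2: condition (i).}
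Near $z^0$, the manifold $\cZ$ contains $\{\bar x\}\times(\mu^0+\ker A^*)$. It is therefore transversal to $\X\times(\mu^0+R)$ at $z^0$. Near $z^0$, the intersection $\cZ^0:=\cZ\cap(\X\times(\mu^0+R))$ is a $C^1$ manifold of dimension $d-\dim\ker A^*=\dim\cE(\bar\lambda)$. By \eqref{struct}, $F$ vanishes on it. A tangent vector to $\cZ^0$ at $z^0$ of the form $(0,\eta)$ satisfies $\eta\in R$ and $A^*\eta=0$, so it is zero. Hence the projection onto $\X$ embeds a small neighborhood $W$ of $z^0$ in $\cZ^0$.

The image of $W$ lies in $\Omega$ by \eqref{struct}. Conversely, Step 1 and Lemma \ref{correct} give $(x,\nu(x,\mu^0))\in W$ for all $x\in\Omega$ near $\bar x$. So near $\bar x$ the set $\Omega$ is a $C^1$ submanifold of dimension $\dim\cE(\bar\lambda)$.

\smallskip\noindent{\bf Step 3: condition (iii).}
Differentiate $F(x,\nu(x,\bar\mu))=0$ along $\Omega$ at $\bar x$. This shows that $\cT_\Omega(\bar x)$ lies in the projection of $N$ onto $\X$, which is $\cE(\bar\lambda)$. By Step 2 the dimensions agree, so the two spaces are equal.
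\end{proof}

For $\Omega=\{\bar x\}$, conditions (i) and (ii) hold automatically and (iii) is noncriticality. They also hold automatically on orbits, such as those of problems that depend on a matrix variable $X$ only through $XX^{\top}$.

\begin{corollary}
Assume \eqref{RI}. Let $f$ and $g$ be invariant under a compact group of orthogonal transformations of $\X$, and let $\Omega$ be the orbit of $\bar x$. Then $\SK$ is strongly calm along $\Omega$ at the origin for $\bar w$ if and only if $\cE(\bar\lambda)=\cT_\Omega(\bar x)$.
\end{corollary}
\begin{proof}
The orbit is a compact submanifold. For each group element $T$, invariance gives $(T\bar x,\bar\lambda)\in\cS$, $G(T\bar x)=0$ and $G'(T\bar x)T=A$. Apply Theorem \ref{along}.
\end{proof}

The last example shows that Theorem \ref{main} covers cases that no choice of $\Omega$ reaches.

\begin{example}
Let $m\ge2$ and $x=(r,s,t,Y)\in\mathbb R^3\times\mathbb S^m$. Consider
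\[
 \min\{t+rs:\ rY-tI\preceq0\}
\]
at $\bar x=0$, with $\Xi$ the identity. Here $\cM(0)=\{\lambda\succeq0:{\rm tr}\,\lambda=1\}$, so \eqref{RI} holds. The Lagrangian is
\[
 \ell=t(1-{\rm tr}\,\lambda)+r(s+\langle\lambda,Y\rangle).
\]
Its four factors have independent differentials. Hence $F^{-1}(0)$ is the manifold of codimension four on which they vanish, and $F'$ has rank four there. So $\cZ=F^{-1}(0)$ locally. By Theorem \ref{main}, $\SK$ is calm for $(0,\bar\lambda)$ at every $\bar\lambda\in\cM(0)$, including those of rank one.

The points $x_Y=(0,-\langle\bar\lambda,Y\rangle,0,Y)$ satisfy $(x_Y,\bar\lambda)\in\cS$ and $x_Y\in\cE(\bar\lambda)$, so every multiplier is critical. Strong calmness along a set $\Omega$ would force $x_Y\in\Omega$ for small $Y$. But $g'(x_Y)$ has rank two when $Y\notin\mathbb RI$, while $g'(0)$ has rank one. By Theorem \ref{along}, there is no such $\Omega$.
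\end{example}

\section{Conclusions}

Under the relative interior condition of Liu and Pan, we have characterized calmness of the KKT solution mapping, and strong calmness along any closed set of stationary points, at every multiplier. This extends their theorem, and its refinement by Mordukhovich and Sarabi under the same condition, to critical multipliers and nonisolated primal solutions. For $C^{2,1}$ data, either a Lipschitz estimate holds or no estimate of order above $1/2$ does. We do not characterize calmness when \eqref{LRI} fails. Example \ref{exLRI} shows that further conditions are needed there.

\end{document}
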